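\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Critical points over projective manifolds]{Expected number of critical points of random holomorphic sections over projective manifolds of high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We restrict a Gaussian $SU(n+1)$ polynomial of degree $N\ge2$ to an $m$-dimensional projective manifold $M\subset\CP^n$ with the induced metric. We bound the expected number of critical points with given Morse index and critical values by a linear combination of the same quantities for projective spaces, whose coefficients are the polar degrees of $M$. The bound is exactly the supremum over the projective transforms of $M$. For fixed $N\ge3$ this gives the exponential growth rates of the supremum as $m\to\infty$ along any sequence of manifolds, extending a theorem of Garcia for $\CP^m$. For $N\ge3$ we also find the sharp bound on the degrees under which Garcia's rate for linearly growing coindex holds on all smooth complete intersections of codimension $o(m/\log m)$, and we show that on every $M$ the expected total number of critical points is at most $7\sqrt{m+1}$ times the lower bound given by a Chern number.
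\end{abstract}

\maketitle

\section{Introduction and main results}

This paper concerns the growth with the dimension of the expected number of critical points of a given Morse index of a random holomorphic section of fixed degree. These counts were introduced by Douglas, Shiffman and Zelditch~\cite{DSZ1,DSZ2}. On general manifolds they have mostly been studied in the limit of large degree, as in \cite{DSZ2} and Feng and Zelditch~\cite{FZ}. For fixed degree over $\CP^m$, Baugher~\cite{B} computed the expected number of critical points of smallest index and proved that the expected number decreases with the index. Garcia~\cite{G} then adapted the method of Auffinger, Ben Arous and \v{C}ern\'y~\cite{ABC} to find the exponential growth rates as $m\to\infty$, index by index. Both computations depend on the symmetry of $\CP^m$. We extend them to projective manifolds with no symmetry.

On a submanifold of projective space, the Wishart-type matrix in the Kac--Rice formula is shifted by the second fundamental form, on which we have no pointwise control. When critical points are counted with signs, the shift integrates to characteristic numbers; compare the formula of Sun~\cite{S} for the expected Euler characteristic of excursion sets. Likewise, the complex solutions of algebraic critical point equations can be counted by polar degrees, as in Draisma et al.~\cite{DHOST}. Our counts are unsigned and our equations are not holomorphic, so neither argument applies. The main new ingredient is that the Kac--Rice integrand is convex in each squared singular value of the shift. We prove this by a maximum principle for a holomorphic variant of the eigenvector moment flow of Bourgade and Yau~\cite{BY}.

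Here is the setting. A \emph{projective manifold} is a connected compact complex submanifold $M\subset\CP^n$, of dimension $m\ge1$. Let $N\ge2$ and
$$p(Z)=\sum_{|\alpha|=N}c_\alpha\binom{N}{\alpha}^{1/2}Z^\alpha,\qquad Z\in\C^{n+1},$$
where the $c_\alpha$ are independent standard complex Gaussians. The restriction of $p$ is a section $s$ of $\mathcal O(N)\to M$. We always use the induced metric $\|s\|^2=|p(Z)|^2/|Z|^{2N}$ and its Chern connection $\nabla$. For $0\le k\le m$ and a Borel set $B\subset\R_+=[0,\infty)$, put
$$\cN_k(M;B)=\#\{z\in M:\ \nabla s(z)=0,\ \|s(z)\|^2\in B,\ \log\|s\|^2\text{ has Morse index }2m-k\text{ at }z\}.$$
We call $k$ the coindex. We omit $B$ when $B=\R_+$, and write $\cN(M)=\sum_k\cN_k(M)$ for the total number. The point $\CP^0$ counts as one critical point with $k=0$.

Replacing $M$ by $gM$ with $g\in GL(n+1,\C)$ amounts to changing the Hermitian inner product on $\C^{n+1}$ which defines the metric and the ensemble. We set
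$$\cN_k^*(M;B)=\sup_{g\in GL(n+1,\C)}\E\,\cN_k(gM;B).$$
Let $\delta_0,\dots,\delta_m$ be the polar degrees of $M$, whose definition is recalled in Section~2. They are nonnegative integers, and $\delta_0=\deg M$. A hypersurface of degree $d\ge2$ has $\delta_j=d(d-1)^j$. For $M=\CP^m$ we have $\delta_j=0$ for $j\ge1$ and $\cN_k^*=\E\,\cN_k$.

Our first main result is exact in every dimension.

\begin{theorem}\label{exact}
For every projective manifold $M$, every $N\ge2$, every $0\le k\le m$ and every Borel set $B\subset\R_+$,
\begin{equation}\label{main}
\E\,\cN_k(M;B)\le\cN_k^*(M;B)=\sum_{j=0}^k\delta_j\,\E\,\cN_{k-j}(\CP^{m-j};B).
\end{equation}
A single family of transformations approaches the supremum for all $N$, $k$ and $B$.
\end{theorem}

For example, the expected number of local maxima of $\|s\|$ with values in any given set is at most $\deg M$ times the corresponding number for $\CP^m$.

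To state the asymptotic results we recall Garcia's rates. Let $f_{MP}(t)=\frac1{2\pi}\sqrt{(4-t)/t}$ on $(0,4]$. For $\gamma\in[0,1]$ define $s_\gamma\in[0,4]$ by $\int_{s_\gamma}^4f_{MP}=\gamma$, and put
$$\kappa=\frac12-\frac1N,\qquad \Sigma(\gamma)=\log(N-1)-\kappa s_\gamma .$$
For $x\ge0$ let $B_x^+=[(m+1)x,\infty)$, $B_x^-=[0,(m+1)x)$, $x_N=\frac N{N-1}x$, $\bar x=\max(x_N,4)$, and
$$\Theta_k^+(x)=\log(N-1)-\kappa\bar x-(k+1)\int_4^{\bar x}\sqrt{\frac{t-4}{4t}}\,dt,\qquad
\Theta_k^-(x)=\begin{cases}\Sigma(0),&x_N>4,\\-\infty,&x_N<4.\end{cases}$$
Whenever the minus sign is used, we assume $x_N\ne4$. Theorem~1.1 of \cite{G} states that
\begin{equation}\label{garcia}
\lim_{m\to\infty}\frac1m\log\E\,\cN_k(\CP^m;B_x^\pm)=\Theta_k^\pm(x),\qquad
\lim_{m\to\infty}\frac1m\log\E\,\cN_{k(m)}(\CP^m)=\Sigma(\gamma),
\end{equation}
for fixed $k$ and for $k(m)/m\to\gamma\in(0,1)$ respectively. This is the case $M=\CP^m$ of the next theorem, which we deduce from \eqref{main} and \eqref{garcia}.

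\begin{theorem}\label{rates}
Fix $N\ge3$. For each $m$ let $M$ be any projective manifold of dimension $m$, of any degree and codimension. Then the following hold as $m\to\infty$.

(1) Fix $k$ and $x$. If $\Theta^\pm_k(x)$ is finite, then
$$\frac1m\log\cN_k^*(M;B_x^\pm)=\max_{0\le j\le k}\Big\{\frac1m\log\delta_j+\Theta_{k-j}^\pm(x)\Big\}+o(1).$$
In the remaining case, that of the minus sign with $x_N<4$, we have $\frac1m\log\big(\cN_k^*(M;B_x^-)/\max_{j\le k}\delta_j\big)\to-\infty$.

(2) Uniformly in $0\le k\le m$,
$$\frac1m\log\cN_k^*(M)=\max_{0\le j\le k}\Big\{\frac1m\log\delta_j+\frac{m-j}m\,\Sigma\Big(\frac{k-j}{m-j}\Big)\Big\}+o(1),$$
where the second term in braces is $0$ if $j=m$.
\end{theorem}

For a prescribed embedding of a general manifold these formulas are upper bounds, and we do not determine the rate of each index. In small codimension we have lower bounds as well, and we can decide when \eqref{garcia} holds with no supremum and no genericity assumption.

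\begin{theorem}\label{ci}
Fix $N\ge3$ and $d\ge2$. For each $m$ let $M\subset\CP^{m+r}$ be any smooth complete intersection of $r=o(m/\log m)$ hypersurfaces of degrees at most $d$.

(1) For fixed $k$ and $x$, all limit points of $\frac1m\log\E\,\cN_k(M;B_x^\pm)$ lie between $\Theta_k^\pm(x)$ and $\Theta_0^\pm(x)$. These bounds coincide unless the sign is $+$, $k\ge1$ and $x_N>4$. In that case the first is the limit for hyperplanes, and the second is the limit for some sequence of smooth hypersurfaces of degree $d$.

(2) Let $k/m\to\gamma\in(0,1)$, and write $s_\gamma=4\sin^2\theta$ with $0<\theta<\pi/2$. If
\begin{equation}\label{threshold}
\log\frac{d-1}{N-1}\le2\Big(1-\frac2N\Big)\theta\tan\theta,
\end{equation}
and in particular if $d\le N$, then $\frac1m\log\E\,\cN_k(M)\to\Sigma(\gamma)$. If \eqref{threshold} fails, then for some sequence of smooth hypersurfaces of degree $d$ the limit exists and is strictly larger than $\Sigma(\gamma)$.
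\end{theorem}

Our last main result treats the smallest index and the total number, for every embedding of every manifold. It compares them with the Chern number
$$c(M)=\int_Mc_m\big(T^{*1,0}M\otimes\mathcal O(N)\big).$$

\begin{theorem}\label{total}
For every projective manifold $M$ and every $N\ge3$,
$$\E\,\cN_0(M)<\E\,\cN_1(M)<\dots<\E\,\cN_m(M),$$
and
$$c(M)\le\E\,\cN_m(M)\le\tfrac83\,c(M),\qquad c(M)\le\E\,\cN(M)\le7\sqrt{m+1}\;c(M).$$
\end{theorem}

Baugher~\cite{B} proved the monotonicity for $\CP^m$, and for the leading coefficient of the large degree expansion on general manifolds. The bound on the total number also determines its almost sure growth.

\begin{corollary}
Fix $N\ge3$ and a sequence of projective manifolds of dimensions $m=1,2,\dots$. For any coupling of the random sections, almost surely $\log\cN(M)=\log c(M)+O(\log m)$.
\end{corollary}

\begin{proof}
Almost surely $c(M)$ is the signed number of zeros of $\nabla s$, so $\cN(M)\ge c(M)$. By Markov's inequality, the event $\cN(M)>m^2c(M)$ has probability at most $7\sqrt{m+1}/m^2$. Now apply the Borel--Cantelli lemma.
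\end{proof}

Section~2 relates the polar degrees to the second fundamental form and constructs the extremal family of transformations. Section~3 proves the convexity theorem for random matrices, and Section~4 connects it to critical points. Theorems \ref{exact}, \ref{rates} and \ref{total} are proved in Section~5. Complete intersections are treated in Section~6.

\section{Projective manifolds and polar degrees}

We may assume that $r=n-m\ge1$, since regarding $\CP^m$ as a hyperplane of $\CP^{m+1}$ does not change the law of $s$. The \emph{conormal variety} of $M$ is
$$C=\{(Z,\Xi)\in\CP^n\times(\CP^n)^*:\ Z\in M\text{ and the hyperplane }\Xi\text{ is tangent to }M\text{ at }Z\}.$$
It is a $\CP^{r-1}$-bundle over $M$, of dimension $n-1$. Let $\omega_1,\omega_2$ be the Fubini--Study forms of the two factors, normalized to represent the hyperplane classes. The \emph{polar degrees} are the intersection numbers
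$$\delta_j=\int_C\omega_1^{m-j}\wedge\omega_2^{r-1+j},\qquad0\le j\le m.$$
They do not change when $M$ is replaced by $gM$.

Given a point of $M$, we can choose unitary coordinates in which a neighborhood of it is
\begin{equation}\label{graph}
\{[1:z:\varphi(z)]\},\qquad z\in\C^m\text{ near }0,\quad\varphi(z)\in\C^r,\quad\varphi(z)=O(|z|^2).
\end{equation}
For $\xi\in\C^r$ let $A_\xi$ be the holomorphic Hessian of $\xi\cdot\varphi$ at $0$. This symmetric matrix is the second fundamental form in the direction $\xi$. A point of $C$ above $z=0$ is given by a unit vector $\nu\in\C^r$, up to phase. Let $b=(b_1\ge\dots\ge b_m)$ be the eigenvalues of $A_\nu A_\nu^*$, regarded as functions on $C$.

Normalize the volume $dV$ on $M$ so that it is Euclidean at $z=0$ in \eqref{graph}. Then $\CP^m$ has volume $\pi^m/m!$. Let $\rho$ be the measure on $C$ given by $\pi^{-m}dV$ on the base and the invariant probability measure on each fiber. Throughout, $e_j$ is the $j$th elementary symmetric polynomial, and $R$ is the squared norm of a standard complex Gaussian vector in $\C^r$. Thus $\E R^j=(r-1+j)!/(r-1)!$.

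The first lemma is classical, and we include the computation to fix the constants.

\begin{lemma}\label{polar}
At each point of $C$ there is a basis of the tangent space in which the Hermitian forms corresponding to $\pi\omega_1$ and $\pi\omega_2$ are $\diag(1,\dots,1,0,\dots,0)$ and $\diag(b_1,\dots,b_m,1,\dots,1)$, the first being of rank $m$. Moreover,
\begin{equation}\label{forms}
\omega_1^{m-j}\wedge\omega_2^{r-1+j}=(m-j)!\;\E[R^j]\;e_j(b)\,d\rho .
\end{equation}
\end{lemma}

\begin{proof}
We may take $\nu=(0,\dots,0,1)$. The nearby tangent hyperplanes at $[1:z:\varphi(z)]$ are
$$\Xi=\big[z\cdot\partial(\xi\cdot\varphi)-\xi\cdot\varphi:-\partial(\xi\cdot\varphi):\xi\big],\qquad\xi=(\eta,1),\quad\eta\in\C^{r-1}.$$
To first order in $(z,\eta)$ this is $[0:-A_\nu z:\eta:1]$. So at the origin the two forms are $|dz|^2$ and $|A_\nu\,dz|^2+|d\eta|^2$, which proves the first claim. Expanding the wedge product, the left side of \eqref{forms} is $(m-j)!\,(r-1+j)!\,e_j(b)\,\pi^{1-n}$ times Lebesgue measure at the origin. There $d\rho$ is $(r-1)!\,\pi^{1-n}$ times Lebesgue measure.
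\end{proof}

The second lemma uses the familiar device of degenerating along a generic one-parameter subgroup.

\begin{lemma}\label{degeneration}
There is a family $g_\epsilon\in GL(n+1,\C)$, $\epsilon>0$, with the following property. For each $\eta>0$ and all small $\epsilon$, the conormal variety of $g_\epsilon M$ contains disjoint Borel sets $C_0^\epsilon,\dots,C_m^\epsilon$ such that
$$\liminf_{\epsilon\to0}\int_{C_j^\epsilon}\omega_1^{m-j}\wedge\omega_2^{r-1+j}\ge(1-\eta)\delta_j,$$
and such that $b_1,\dots,b_j\to\infty$ and $b_{j+1},\dots,b_m\to0$ uniformly on $C_j^\epsilon$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
The group acts transitively on the $(2n-1)$-dimensional manifold $I=\{(Z,\Xi):Z\cdot\Xi=0\}$ by $(Z,\Xi)\mapsto(gZ,(g^T)^{-1}\Xi)$, and the conormal variety of $gM$ is $gC\subset I$. For $0\le j\le m$ put $l=m-j$, and consider the $n-1$ coordinates
$$\zeta=(Z_0,\dots,Z_{l-1},\Xi_{l+2},\dots,\Xi_n).$$
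Their common zero set $\Omega_l\subset I$ is the hypersurface $Z_l\Xi_l+Z_{l+1}\Xi_{l+1}=0$ in $\CP^{n-l}\times\CP^{l+1}$. It is irreducible of dimension $n$. Let $\Omega_l^\circ$ be its dense open part in the chart $Z_l=\Xi_{l+1}=1$. In this chart the equation of $I$ can be solved for $\Xi_l$, so $\zeta$ is part of a coordinate system on $I$.

Kleiman's theorem~\cite{K} states that in a complex homogeneous variety, a generic translate of one subvariety meets another in the expected dimension, and transversally if both are smooth. Hence for a generic $g_0$ and every $l$, the manifold $g_0C$ misses $\Omega_l\setminus\Omega_l^\circ$ and meets $\Omega_l^\circ$ transversally. So $\zeta$ is a local coordinate system on $g_0C$ at each intersection point, and by the definition of the polar degrees there are exactly $\delta_j$ such points. Points belonging to different $l$ are distinct, because $Z_l$ is their first nonzero $Z$-coordinate.

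Put $g_\epsilon=\diag(1,\epsilon,\dots,\epsilon^n)g_0$. In our chart the diagonal matrix multiplies $Z_i$ by $\epsilon^{i-l}$ and $\Xi_i$ by $\epsilon^{l+1-i}$. It thus expands every coordinate in $\zeta$ and contracts all the others. Fix a closed ball $K\subset\C^{n-1}$ centered at $0$. For small $\epsilon$, a shrinking neighborhood in $g_0C$ of each intersection point is mapped onto a holomorphic graph over $\{\zeta\in K\}$. These graphs are disjoint, and they converge in $C^1$ to the zero graph. Let $C_j^\epsilon$ be the union of the $\delta_j$ graphs belonging to $l$.

The zero graph is the subset $K$ of an affine chart of a product $\CP^l\times\CP^{n-1-l}$ of linear subspaces. The form $\omega_1^l\wedge\omega_2^{n-1-l}$ has integral $1$ on this product, so the first claim holds if $K$ is large. By Lemma~\ref{polar}, the eigenvalues of $\omega_2$ relative to $\omega_1+\omega_2$ are the $b_i/(1+b_i)$ together with $r-1$ ones. On the product they consist of $l$ zeros and $r-1+j$ ones. The second claim therefore follows from $C^1$ convergence.
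\end{proof}

\section{The shifted Wishart ensemble and a convexity theorem}

Give $\Sym(m,\C)$ the real inner product $\langle X,Y\rangle=\operatorname{Re}\tr XY^*$, and let $G$ be a standard Gaussian vector in this space. Its entries $G_{ij}$, $i\le j$, are independent circular Gaussians of variance $2$ on the diagonal and $1$ off it. The group $U(m)$ acts isometrically by $Y\mapsto VYV^T$. By Takagi's factorization, every $Y$ can be written as
\begin{equation}\label{takagi}
Y=U\diag(y)U^T,\qquad U\in U(m),\quad y_1\ge\dots\ge y_m\ge0,
\end{equation}
where $\lambda_i=y_i^2$ are the eigenvalues of $YY^*$. For almost every $Y$ the vector $y$ lies in $\cW=\{x\in\R^m:x_1>\dots>x_m>0\}$, and then the columns $u_1,\dots,u_m$ of $U$ are unique up to sign. We set $\lambda_0=\infty$ and $\lambda_{m+1}=0$.

Fix a measurable function $w\ge0$ on $\R_+$ with finite moments of all orders. For $0\le k\le m$ let
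$$\Phi_k(Y)=(-1)^k\int_{\lambda_{k+1}}^\infty\det(t-YY^*)\,w(t)\,dt .$$
For $\sigma\in\R_+^m$ take $Y=G+\diag(\sqrt\sigma)$, and define
$$\psi_k^m(\sigma)=\E\,\Phi_k(Y),\qquad F_k^m(\sigma)=\E\int_{\lambda_{k+1}}^{\lambda_k}|\det(t-YY^*)|\,w(t)\,dt .$$
Both are continuous symmetric functions of $\sigma$. We let them be $0$ for $k<0$, and put $\psi_0^0=F_0^0=\int w$. The determinant has sign $(-1)^k$ on $(\lambda_{k+1},\lambda_k)$, so
\begin{equation}\label{sum}
F_k^m=\psi_k^m+\psi_{k-1}^m .
\end{equation}

\begin{theorem}\label{convex}
For $0\le k\le m$, the function $\psi_k^m$ is convex in each variable separately, and
\begin{equation}\label{psibound}
\psi_k^m(\sigma)\le\sum_{j=0}^ke_j(\sigma)\,\psi_{k-j}^{m-j}(0),
\end{equation}
with equality if $k=m$. Consequently
\begin{equation}\label{Fbound}
F_k^m(\sigma)\le\sum_{j=0}^ke_j(\sigma)\,F_{k-j}^{m-j}(0).
\end{equation}
\end{theorem}

The proof rests on the following positivity property. Note that there is no absolute value on the complex number $U_{ip}^4$.

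\begin{lemma}\label{positive}
Let $x\in\R_+^m$, and factor $Y=G+\diag(x)$ as in \eqref{takagi}. If $h\ge0$ is measurable and $\E\,h(y)<\infty$, then $\E[h(y)U_{ip}^4]$ is real and nonnegative for all $i$ and $p$.
\end{lemma}

\begin{proof}
By approximation in $L^1$ of the law of $y$, we may assume that $h\in C_c^\infty(\cW)$. By continuity in $x$ and conjugation by a permutation matrix, we may then assume that $x\in\cW$. Fix $p$. For $v\in\C^m$ and $\tau\in[0,1]$ define
$$Q_0(Y,v)=h(y)\,(v^Tu_p)^4,\qquad Q_\tau(Y,v)=\E\,Q_0(Y+\sqrt\tau\,G,v).$$
We have $(v^Tu_p)^2=y_p^{-1}v^T\Pi_pYv$, where $\Pi_p$ is the $p$th spectral projection of $YY^*$. So $Q_0$ is smooth and compactly supported in $Y$. Hence $Q_\tau$ is a holomorphic quartic form in $v$, with bounded smooth coefficients, and $2\partial_\tau Q=\Delta_YQ$. It inherits from $Q_0$ the symmetries
\begin{equation}\label{equiv}
Q_\tau(VYV^T,v)=Q_\tau(Y,V^Tv)\quad(V\in U(m)),\qquad Q_\tau(\bar Y,\bar v)=\overline{Q_\tau(Y,v)}.
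\end{equation}
Let $D=\diag(x)$. Since $D$ is real and is fixed by every $V=\diag(\pm1,\dots,\pm1)$,
$$Q_\tau(D,v)=\sum_{i,j}q_{ij}(\tau,x)\,v_i^2v_j^2$$
with $q_{ij}=q_{ji}$ real. At $\tau=0$ we have $q_{pp}=h$, and the other coefficients vanish. The expectation in the lemma is $q_{ii}(1,x)$. We will show that all the $q_{ij}$ stay nonnegative.

\emph{Step 1: the Laplacian at $D$.} For a skew-Hermitian $X$ let $\Gamma(\theta)=e^{\theta X}De^{\theta X^T}$. With $E_{jl}$ the matrix units and $j<l$, differentiation at $\theta=0$ gives
$$\begin{array}{c|c|c}
X&\Gamma'&-\Gamma''/\|\Gamma'\|^2\\ \hline
\ii E_{jj}&2\ii x_jE_{jj}&E_{jj}/x_j\\
E_{jl}-E_{lj}&(x_l-x_j)(E_{jl}+E_{lj})&(E_{jj}-E_{ll})/(x_j-x_l)\\
\ii(E_{jl}+E_{lj})&\ii(x_j+x_l)(E_{jl}+E_{lj})&(E_{jj}+E_{ll})/(x_j+x_l)
\end{array}$$
The vectors $\Gamma'$ and the $E_{jj}$ form an orthogonal basis of $\Sym(m,\C)$. For a smooth function $f$ we have $(f\circ\Gamma)''=\operatorname{Hess}f(\Gamma',\Gamma')+df(\Gamma'')$. Summing over the basis, we get
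$$\Delta f(D)=\cL\big[f(\diag x)\big]+\sum_X\frac{(f\circ\Gamma)''(0)}{\|\Gamma'(0)\|^2},$$
where
$$\cL=\sum_j\partial_{x_j}^2+\nabla\log J\cdot\nabla,\qquad J(x)=\prod_jx_j\prod_{j<l}(x_j^2-x_l^2).$$

\emph{Step 2: the equations for the coefficients.} By \eqref{equiv}, derivatives along $\Gamma$ become derivatives in $v$. Writing $\partial_j=\partial/\partial v_j$, we obtain at $Y=D$
$$2\partial_\tau Q=\cL Q-\sum_j\frac{(v_j\partial_j)^2}{4x_j^2}Q+\sum_{j<l}K_{jl}Q,\qquad
K_{jl}=\frac{(v_l\partial_j-v_j\partial_l)^2}{2(x_j-x_l)^2}-\frac{(v_l\partial_j+v_j\partial_l)^2}{2(x_j+x_l)^2}.$$
For $j\ne l$ put
$$\alpha_{jl}=\frac{x_j^2+x_l^2}{(x_j^2-x_l^2)^2},\qquad\beta_{jl}=\frac{2x_jx_l}{(x_j^2-x_l^2)^2},\qquad\text{so that }0<\beta_{jl}<\alpha_{jl}.$$
Then
\begin{gather*}
K_{jl}v_j^2=2\beta_{jl}v_l^2-2\alpha_{jl}v_j^2,\qquad K_{jl}v_j^4=12\beta_{jl}v_j^2v_l^2-4\alpha_{jl}v_j^4,\\
K_{jl}(v_j^2v_l^2)=2\beta_{jl}(v_j^4+v_l^4)-12\alpha_{jl}v_j^2v_l^2 .
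\end{gather*}
Comparing coefficients gives, for $i\ne j$,
\begin{equation}\label{system}
\begin{aligned}
(2\partial_\tau-\cL)q_{ii}&=-4x_i^{-2}q_{ii}+4\sum_{l\ne i}(\beta_{il}q_{il}-\alpha_{il}q_{ii}),\\
(2\partial_\tau-\cL)q_{ij}&=-(x_i^{-2}+x_j^{-2})q_{ij}+6(\beta_{ij}q_{ii}-\alpha_{ij}q_{ij})+6(\beta_{ij}q_{jj}-\alpha_{ij}q_{ij})\\
&\quad+2\sum_{l\ne i,j}\big[(\beta_{il}q_{lj}-\alpha_{il}q_{ij})+(\beta_{jl}q_{il}-\alpha_{jl}q_{ij})\big].
\end{aligned}
\end{equation}
This is the analogue of the two-particle eigenvector moment flow of \cite[Theorem 3.1]{BY}. We need only one property of it. If at some point $(\tau,x)$ the smallest entry of the matrix $q$ is negative, then the right side of the equation for that entry is nonnegative there, because $0<\beta<\alpha$.

\emph{Step 3: the maximum principle.} The coefficients of \eqref{system} are singular on $\partial\cW$, so we use a barrier. The polynomial $J$ changes sign under each transposition of two coordinates and under each sign change of one coordinate, and it divides every polynomial with this property. Its Euclidean Laplacian has the same property and lower degree, and therefore vanishes. Thus $\cL\log J=\Delta J/J=0$. Also $\cL|x|^2=2m(m+1)$, since $J$ is homogeneous of degree $m^2$. For a large constant $K$, the function
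$$\Lambda(x)=K(1+|x|^2)-\log J(x)$$
is positive on $\cW$, tends to $+\infty$ at $\partial\cW$ and at infinity, and satisfies $\cL\Lambda=c_0$ for a constant $c_0>0$.

Let $\epsilon>0$ and $\tilde q_{ij}=q_{ij}+\epsilon(\Lambda+c_0\tau)$. Suppose that the infimum of $\tilde q_{ij}(\tau,x)$ over $i$, $j$ and $[0,1]\times\cW$ is negative. Since $q$ is bounded and initially nonnegative, the infimum is attained, at a point with $\tau>0$. At this point $q_{ij}$ is negative and is the smallest entry of $q$. By Step~2,
$$(2\partial_\tau-\cL)\tilde q_{ij}\ge\epsilon c_0>0 .$$
But at such a minimum $\partial_\tau\tilde q_{ij}\le0$ and $\cL\tilde q_{ij}\ge0$, a contradiction. Hence $\tilde q_{ij}\ge0$, and letting $\epsilon\to0$ finishes the proof.
\end{proof}

The next lemma shows that a large shift removes a dimension.

\begin{lemma}\label{limit}
Let $0\le j\le m$. If $\sigma_1,\dots,\sigma_j\to\infty$ and $(\sigma_{j+1},\dots,\sigma_m)\to\sigma'$, then
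$$\frac{\psi_k^m(\sigma)}{\sigma_1\cdots\sigma_j}\to\psi_{k-j}^{m-j}(\sigma'),\qquad\frac{F_k^m(\sigma)}{\sigma_1\cdots\sigma_j}\to F_{k-j}^{m-j}(\sigma').$$
\end{lemma}

\begin{proof}
Fix $G$, and write $Y=G+\diag(\sqrt\sigma)=\left(\begin{smallmatrix}P&S\\S^T&Y'\end{smallmatrix}\right)$ with $P$ of size $j$. Then $P^{-1}\to0$ and $|\det P|^2\sim\sigma_1\cdots\sigma_j$. Moreover,
$$Y=L\begin{pmatrix}P&0\\0&Y'-S^TP^{-1}S\end{pmatrix}L^T,\qquad L=\begin{pmatrix}I&0\\S^TP^{-1}&I\end{pmatrix}\to I .$$
So $\lambda_1,\dots,\lambda_j$ tend to infinity, with product asymptotic to $\sigma_1\cdots\sigma_j$. The other $\lambda_i$ converge to the squared singular values of $G'+\diag(\sqrt{\sigma'})$, where $G'$ is the lower right block of $G$. Thus for almost every $t$ the integrand of $\Phi_k(Y)/(\sigma_1\cdots\sigma_j)$ converges to that of $\Phi_{k-j}(G'+\diag(\sqrt{\sigma'}))$, or to $0$ if $k<j$. Weyl's inequality for singular values gives
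$$|\det(t-YY^*)|\le\prod_i\big(t+(\sqrt{\sigma_i}+\|G\|)^2\big),$$
so dominated convergence applies. The second limit follows from \eqref{sum}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
To prove convexity, we may assume that $w$ is continuous with compact support, by approximation in $L^1((1+t)^mdt)$. Let $\partial=\partial/\partial Y_{11}$ be the holomorphic derivative, and let $P(Y,t)=\det(t-Y\bar Y)$. Changing $Y_{11}$ with $\bar Y$ held fixed is a rank one perturbation of $Y\bar Y$, so $\partial^2P=0$. In particular $\partial^2\Phi_m=0$.

Now let $k<m$ and $p=k+1$. Since $\lambda_p$ is locally Lipschitz in $Y$, so is $\Phi_k$. As $P(Y,\lambda_p)=0$, we have almost everywhere
$$\partial\Phi_k=(-1)^k\int_{\lambda_p}^\infty\partial P(Y,t)\,w(t)\,dt .$$
The right side is again locally Lipschitz. So the distributional derivative $\partial^2\Phi_k$ is a function, and we may compute it where $y\in\cW$. There
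$$\partial\lambda_p=u_p^*E_{11}\bar Yu_p=y_p\overline{U_{1p}}^{\,2},\qquad
(\partial P)(Y,\lambda_p)=-(-1)^k\,\partial\lambda_p\prod_{i\ne p}|\lambda_p-\lambda_i| .$$
It follows that
\begin{equation}\label{second}
\partial^2\Phi_k=h(y)\,\overline{U_{1p}}^{\,4},\qquad h(y)=w(\lambda_p)\,\lambda_p\prod_{i\ne p}|\lambda_p-\lambda_i|\ge0 .
\end{equation}
All of these functions have polynomial growth in $Y$.

By unitary invariance, for $\zeta\in\C$,
$$\psi_k^m(|\zeta|^2,\sigma_2,\dots,\sigma_m)=\E\,\Phi_k\big(G+\diag(\zeta,\sqrt{\sigma_2},\dots,\sqrt{\sigma_m})\big).$$
The right side is a Gaussian convolution, so it is smooth in $\zeta$. Applying $\partial^2/\partial\zeta^2$ at $\zeta=\sqrt{\sigma_1}>0$ gives
$$\sigma_1\,\frac{\partial^2\psi_k^m}{\partial\sigma_1^2}(\sigma)=\E\,\partial^2\Phi_k\big(G+\diag(\sqrt\sigma)\big).$$
This vanishes if $k=m$. If $k<m$, it is nonnegative by \eqref{second} and Lemma~\ref{positive}. By symmetry, $\psi_k^m$ is convex in each variable, and $\psi_m^m$ is affine in each variable.

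The difference quotients of a convex function on $\R_+$ are at most its slope at infinity. Lemma~\ref{limit} with $j=1$ identifies this slope, so
$$\psi_k^m(\sigma_1,\sigma')\le\psi_k^m(0,\sigma')+\sigma_1\psi_{k-1}^{m-1}(\sigma'),$$
with equality if $k=m$. Since $e_j(\sigma)=e_j(\sigma')+\sigma_1e_{j-1}(\sigma')$, induction on the number of nonzero coordinates of $\sigma$ proves \eqref{psibound} and its equality case. Adding \eqref{psibound} for $k$ and $k-1$ gives \eqref{Fbound}.
\end{proof}

\section{Expected number of critical points and the shifted Wishart ensemble}

Given $B\subset\R_+$, we use from now on the weight
$$w(t)=\frac{N-1}N\,e^{-(N-1)t/N}\,\mathbf 1_B\Big(\frac{N-1}Nt\Big).$$

\begin{proposition}\label{kacrice}
For $N\ge2$ and $0\le k\le m$,
\begin{equation}\label{KR}
\E\,\cN_k(M;B)=(N-1)^m\int_C\E\,F_k^m\Big(\frac{R\,b}{N-1}\Big)\,d\rho .
\end{equation}
In particular, for $0\le k\le l$,
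\begin{equation}\label{KRP}
\E\,\cN_k(\CP^l;B)=\frac{(N-1)^l}{l!}F_k^l(0).
\end{equation}
Moreover, $\sum_k(-1)^{m-k}\cN_k(M)=c(M)$ almost surely.
\end{proposition}

\begin{proof}
The law of $p$ is unitarily invariant, so we may work in the coordinates \eqref{graph}. The section is represented by
$$f(z)=p(1,z,\varphi(z))=u+\sqrt N\,\zeta\cdot z+\tfrac12z^THz+O(|z|^3),\qquad H=\sqrt{N(N-1)}\,G+\sqrt N\,A_\xi .$$
Here $u\in\C$, $\zeta\in\C^m$ and $\xi\in\C^r$ are standard complex Gaussians, $G$ is as in Section~3, and all four are independent. Since $\|s\|^2=|f|^2(1+|z|^2+O(|z|^4))^{-N}$, the covariant derivative is represented by
$$\sqrt N\,\zeta+Hz-Nu\bar z+O(|z|^2).$$
Its value at $z=0$ has density $(\pi N)^{-m}$ at the origin, and its real Jacobian determinant is $\det(HH^*-N^2|u|^2)$. When $\zeta=0$,
$$\log\|s\|^2=\log|u|^2+\operatorname{Re}(z^THz/u)-N|z|^2+O(|z|^3).$$
By Takagi's factorization, the index is $2m-k$ when exactly $k$ singular values of $H$ exceed $N|u|$. The Jacobian then has sign $(-1)^{m-k}$. The zeros of $\nabla s$ are almost surely nondegenerate by Sard's theorem, and their signed number is the top Chern number. This proves the last assertion.

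Put $Y=G+A_\xi/\sqrt{N-1}$ and $t=\frac N{N-1}|u|^2$. By the Kac--Rice formula (see \cite{DSZ1} or \cite[Chapter 6]{AW}), the density of $\E\,\cN_k(M;B)$ with respect to $dV$ is
$$\frac{(N-1)^m}{\pi^m}\,\E\Big[|\det(YY^*-t)|\;\mathbf 1\{\lambda_{k+1}<t<\lambda_k\}\,\mathbf 1_B(|u|^2)\Big].$$
Averaging over $u$ produces the weight $w$. Write $\xi=\sqrt R\,\nu$, with $\nu$ uniform on the unit sphere and independent of $R$. Takagi's factorization and the invariance of $G$ allow us to replace $A_\xi$ by $\diag(\sqrt{Rb})$, which gives \eqref{KR}. For $\CP^l$ with $l\ge1$ we have $b=0$ and $\rho(C)=1/l!$. For $l=0$, \eqref{KRP} holds by definition.
\end{proof}

We will also use Theorem~4.1 of \cite{G}, which in our normalization states that
\begin{equation}\label{wishart}
\E\,\cN_k(\CP^l)=\frac{2(N-1)^{l+1}}N\,\E\,e^{-\kappa\mu_{k+1}} .
\end{equation}
Here $\mu_1\ge\dots\ge\mu_{l+1}$ are the eigenvalues of $XX^T$, and $X$ is an $(l+1)\times(l+2)$ matrix of independent standard real Gaussians. For $k=l$ the value is given by Theorem~1.4 of \cite{B}:
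\begin{equation}\label{baugher}
\E\,\cN_l(\CP^l)=\frac{2(l+1)(N-1)^{l+1}}{(l+2)N-2}.
\end{equation}
Both formulas give the correct value $1$ when $l=0$.

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{exact}}
Insert \eqref{Fbound} into \eqref{KR}, and then use \eqref{forms} and \eqref{KRP}:
$$\E\,\cN_k(M;B)\le\sum_{j=0}^k(N-1)^{m-j}F_{k-j}^{m-j}(0)\int_C\E[R^j]\,e_j(b)\,d\rho=\sum_{j=0}^k\delta_j\,\E\,\cN_{k-j}(\CP^{m-j};B).$$
The right side is the same for every $gM$, so it bounds $\cN_k^*(M;B)$.

For the reverse inequality fix $j\le k$. By \eqref{forms}, on the set where $e_j(b)>0$ the measure integrated in \eqref{KR} is $\Psi_j(b)\,\omega_1^{m-j}\wedge\omega_2^{r-1+j}$, with
$$\Psi_j(b)=\frac{(N-1)^m\,\E\,F_k^m\big(Rb/(N-1)\big)}{(m-j)!\;\E[R^j]\;e_j(b)} .$$
Let $b_1,\dots,b_j\to\infty$ and $b_{j+1},\dots,b_m\to0$. Then $e_j(b)\sim b_1\cdots b_j$. Lemma~\ref{limit} and Fatou's lemma in the variable $R$ give
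$$\liminf\Psi_j(b)\ge\frac{(N-1)^{m-j}}{(m-j)!}F_{k-j}^{m-j}(0)=\E\,\cN_{k-j}(\CP^{m-j};B).$$
Now apply \eqref{KR} to the manifolds $g_\epsilon M$ of Lemma~\ref{degeneration}. The integrand is nonnegative, so we may keep only the sets $C_0^\epsilon,\dots,C_k^\epsilon$. We obtain
$$\liminf_{\epsilon\to0}\E\,\cN_k(g_\epsilon M;B)\ge(1-\eta)\sum_{j=0}^k\delta_j\,\E\,\cN_{k-j}(\CP^{m-j};B).$$
Here $\eta>0$ is arbitrary, and $g_\epsilon$ does not depend on $\eta$, $N$, $k$ or $B$. \qed

\subsection{Proof of Theorem \ref{rates}}
The sum in \eqref{main} lies between its largest term and $m+1$ times that term. It is therefore enough to estimate the factors $\E\,\cN_{k-j}(\CP^{m-j};B)$.

For fixed $j\le k$ we have $(m+1)x=(m-j+1)x'$ with $x'\to x$. The counts are monotone in the level, and $\Theta_{k-j}^\pm$ is continuous at $x$ as a function with values in $[-\infty,\infty)$. So \eqref{garcia} gives $\frac1m\log\E\,\cN_{k-j}(\CP^{m-j};B_x^\pm)\to\Theta_{k-j}^\pm(x)$. This proves (1).

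For (2), consider the functions $\gamma\mapsto\frac1l\log\E\,\cN_{\lfloor\gamma l\rfloor}(\CP^l)$ on $[0,1]$. They are nondecreasing by \eqref{wishart}. They converge to $\Sigma(\gamma)$ by \eqref{garcia} if $\gamma<1$ (for $\gamma=0$ take $k=x=0$), and by \eqref{baugher} if $\gamma=1$. Monotone functions converging pointwise to a continuous function on a compact interval converge uniformly. Hence for each $\epsilon>0$ there is a constant $K_\epsilon$ such that
$$\big|\log\E\,\cN_i(\CP^l)-l\,\Sigma(i/l)\big|\le\epsilon l+K_\epsilon\qquad(l\ge1,\ 0\le i\le l).$$
Together with $\E\,\cN_0(\CP^0)=1$, this proves (2). \qed

\subsection{Proof of Theorem \ref{total}}
Here $B=\R_+$, so $w(t)$ is a constant multiple of $e^{-t/2}e^{-\kappa t}$, and $\kappa\ge1/6$.

We begin with the monotonicity. The eigenvalues of $GG^*$ have density proportional to $\Delta(\lambda)e^{-\sum\lambda_i/2}$, where $\Delta$ now denotes the Vandermonde determinant \cite[Section 4]{G}. Replacing $G$ by $G+A$, with $A=\diag(\sqrt\sigma)$, multiplies this density by
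$$L(\lambda)=e^{-\|A\|^2/2}\int_{U(m)}\exp\big\langle U\diag(y)U^T,A\big\rangle\,dU,\qquad y=\sqrt\lambda .$$
The integral is a convex function of $y\in\R^m$. It is even in each $y_i$, as one sees by multiplying a column of $U$ by $\ii$. So $L$ is nondecreasing in each $\lambda_i$. As in \cite{ABC,G}, insert $t$ among the $\lambda_i$ to form a vector $\mu$ with $\mu_{k+1}=t$. Then
$$F_k^m(\sigma)=K\int_{\mu_1>\dots>\mu_{m+1}>0}\Delta(\mu)\,e^{-\sum\mu_i/2}\;e^{-\kappa\mu_{k+1}}\,L(\mu_1,\dots,\widehat{\mu_{k+1}},\dots,\mu_{m+1})\,d\mu,$$
with $K>0$ independent of $k$. When $k$ increases by one, the factor $e^{-\kappa\mu_{k+1}}$ strictly increases, and the argument $\mu_{k+2}$ of $L$ is replaced by the larger number $\mu_{k+1}$. Thus $F_k^m<F_{k+1}^m$, and the monotonicity follows from \eqref{KR}. Since $c(M)=\sum_k(-1)^{m-k}\E\,\cN_k(M)$, we also get $c(M)\le\E\,\cN_m(M)\le\E\,\cN(M)$.

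We turn to the upper bounds. By \eqref{sum}, $\sum_k(-1)^{m-k}F_k^m=\psi_m^m$. So the equality case of \eqref{psibound}, with Proposition~\ref{kacrice} and \eqref{forms}, gives $c(M)=\sum_j\delta_j\,c(\CP^{m-j})$. The Euler sequence gives $c(\CP^l)=((N-1)^{l+1}+(-1)^l)/N$. As $(N-1)^{l+1}\ge4$ for odd $l$, we conclude that
\begin{equation}\label{chern}
\sum_{j=0}^m\delta_j\,\frac{2(N-1)^{m-j+1}}N\le\frac83\,c(M).
\end{equation}
By \eqref{main} and \eqref{wishart}, the left side is at least $\E\,\cN_m(M)$.

For the total number, let $X$ be as in \eqref{wishart}, and put $W=XX^T$, $\eta=1/\kappa\le6$ and $T=(W+\eta)^{-1}$. Gaussian integration by parts and the identity $TW=I-\eta T$ give
$$l+1\ge\E\tr(TW)=\E\big[(l+2)\tr T-\tr T\,\tr(TW)-\tr(T^2W)\big]=\eta\,\E\big[(\tr T)^2+\tr T^2\big].$$
Since $e^{-\kappa\mu}\le\eta/(\eta+\mu)$, it follows that
$$\E\sum_ie^{-\kappa\mu_i}\le\eta\,\E\tr T\le\sqrt{6(l+1)} .$$
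Summing \eqref{main} over $k$, and using \eqref{wishart} and \eqref{chern}, we find
$$\E\,\cN(M)\le\sum_{j=0}^m\delta_j\,\E\,\cN(\CP^{m-j})\le\frac83\sqrt{6(m+1)}\;c(M)\le7\sqrt{m+1}\;c(M).$$
This completes the proof. \qed

\section{Complete intersections}

Theorem~\ref{ci} requires a lower bound for a prescribed embedding. The following one holds for every projective manifold and is effective in small codimension.

\begin{proposition}\label{lower}
If $M$ has codimension $r\ge1$ and $N\ge2$, then for all $k$ and $B$,
$$\E\,\cN_k(M;B)\ge\delta_0\Big(1+\frac{m\,\delta_1}{2(N-1)\,r\,\delta_0}\Big)^{-r}\,\E\,\cN_k(\CP^m;B).$$
\end{proposition}

\begin{proof}
For an even function $f\ge0$ on $\Sym(m,\C)$,
$$\E f(G+A)=e^{-\|A\|^2/2}\,\E\big[f(G)\cosh\langle G,A\rangle\big]\ge e^{-\|A\|^2/2}\,\E f(G).$$
Hence $F_k^m(\sigma)\ge e^{-e_1(\sigma)/2}F_k^m(0)$. Since $\E e^{-tR}=(1+t)^{-r}$, formula \eqref{KR} yields
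$$\E\,\cN_k(M;B)\ge(N-1)^mF_k^m(0)\int_C\Big(1+\frac{e_1(b)}{2(N-1)}\Big)^{-r}d\rho .$$
By \eqref{forms}, $\rho(C)=\delta_0/m!$, and the mean of $e_1(b)$ with respect to $\rho/\rho(C)$ is $m\delta_1/(r\delta_0)$. Jensen's inequality and \eqref{KRP} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ci}]
Let the degrees be $d_1,\dots,d_r\le d$. The differentials of the equations identify $C$ with the bundle of lines in $\bigoplus_i\mathcal O_M(1-d_i)$, and $\omega_2$ represents the first Chern class of the dual tautological bundle. The formula for Segre classes \cite[Chapter 3]{F} therefore gives the well-known identity
$$\sum_{j=0}^m\delta_jt^j\equiv\prod_{i=1}^r\frac{d_i}{1-(d_i-1)t}\pmod{t^{m+1}}.$$
In particular $\delta_1\le r(d-1)\delta_0$. Since $r\log m=o(m)$, we also have, uniformly in $j$,
\begin{equation}\label{deltabound}
\delta_j\le d^r(m+1)^r(d-1)^j=e^{o(m)}(d-1)^j .
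\end{equation}
For the same reason, Proposition~\ref{lower} gives
\begin{equation}\label{cilower}
\E\,\cN_k(M;B)\ge e^{-o(m)}\,\E\,\cN_k(\CP^m;B).
\end{equation}

Consider (1). The lower bound follows from \eqref{cilower} and \eqref{garcia}, and it is attained by hyperplanes. The upper bound follows from \eqref{deltabound} and Theorem~\ref{rates}(1), because $\Theta_{k-j}^\pm\le\Theta_0^\pm$. For smooth hypersurfaces of degree $d$ we have $\delta_k=d(d-1)^k$, so the term $j=k$ shows that $\frac1m\log\cN_k^*(M;B_x^+)\to\Theta_0^+(x)$. For each $m$, choose a transform $gM$ which attains at least half of the supremum. These are again smooth hypersurfaces of degree $d$, and they attain the upper bound.

Consider (2). By \eqref{cilower} and \eqref{garcia}, the lower limit is at least $\Sigma(\gamma)$. Let $\alpha=1-\gamma$, and let $S(t)=s_{1-t}$ be the quantile function of $f_{MP}$. Putting $\tau=1-j/m$ in Theorem~\ref{rates}(2) and using \eqref{deltabound}, we get
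\begin{equation}\label{variational}
\limsup_{m\to\infty}\frac1m\log\cN_k^*(M)\le\max_{\alpha\le\tau\le1}\phi(\tau),
\end{equation}
where
$$\phi(\tau)=(1-\tau)\log(d-1)+\tau\log(N-1)-\kappa\,\tau S(\alpha/\tau).$$
For hypersurfaces of degree $d$, the limit in \eqref{variational} exists and equality holds.

Since $f_{MP}$ is decreasing, $S$ is convex. Hence $\tau S(\alpha/\tau)$ is convex in $\tau$, and $\phi$ is concave. Its maximum therefore equals $\phi(1)=\Sigma(\gamma)$ if $\phi'(1)\ge0$, and is strictly larger otherwise. The substitution $s_\gamma=4\sin^2\theta$ gives
$$\alpha=\frac{2\theta+\sin2\theta}\pi,\qquad S'(\alpha)=\frac1{f_{MP}(s_\gamma)}=2\pi\tan\theta,\qquad\alpha S'(\alpha)-S(\alpha)=4\theta\tan\theta .$$
Thus
$$\phi'(1)=\log\frac{N-1}{d-1}+4\kappa\,\theta\tan\theta,$$
and $\phi'(1)\ge0$ is exactly \eqref{threshold}. When it holds, the upper and lower bounds agree. When it fails, transforms of smooth hypersurfaces of degree $d$ which attain half of the supremum have rate $\max\phi>\Sigma(\gamma)$.
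\end{proof}

\end{document}
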